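# Convergence of Modified SMO under Several Equality Constraints, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified SMO algorithms alternate between optimizing the non-bound variables and sweeping through all indices. This scheme, with arbitrary choices among τ-violating minimal working sets, is proved to stop on every solvable convex quadratic program with $n$ variables, box constraints and $m$ linear equality constraints. For fixed $m$ it takes $O(n^{m+1}K)$ steps, where $K$ is an explicit function of the data, the initial objective gap and the tolerance $\tau>0$. A construction with unfavourable working sets shows that this order is optimal for every fixed $m\ge2$ when $K$ is at most of order $n$. Termination can fail if the non-bound variables are optimized to any tolerance larger than $\tau$.

## 1 Introduction.

The SMO algorithm (Platt, 1998) and its modifications (Keerthi et al., 2001) work on the variables that lie strictly between their bounds until no violation remains among them, and only then examine all indices. This heuristic of Platt was introduced for speed. Keerthi and Gilbert (2002) did not need it for convergence. They showed that with one equality constraint, or two on disjoint sets of variables, every sequence of steps on τ-violating pairs is finite. Their argument, which was completed by Takahashi and Nishi (2005), gives no bound on the number of steps.

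Several SVM formulations have overlapping equality constraints (Kienzle and Schölkopf, 2005; Vapnik and Vashist, 2009). Pairs must then be replaced by circuits of the constraint matrix, and arbitrary circuit steps can continue forever (Zwick, 1995; Hemmecke, 2003). The guarantees known to us place demands on the individual step. List and Simon (2007) obtain polynomial bounds for specially computed, rate certifying working sets. List and Simon (2009) treat approximate steepest descent for a subclass of problems. Bordes et al. (2005) allow arbitrary violating directions, but only if a step of some fixed length is feasible. For linear programs, De Loera, Hemmecke and Lee (2015) bound the number of steepest descent steps by the number of circuits, which is $O(n^{m+1})$ for fixed $m$.

In this paper we show that Platt's heuristic makes such demands unnecessary. It forces termination under arbitrary equality constraints, whichever violating circuits are chosen. We bound the number of steps, and for $m\ge2$ we construct runs that attain the order of the bound in the range stated above. For a linear objective and zero tolerance, termination is classical: the first phase leads to a vertex, and no vertex recurs. That argument is unavailable here, since with a positive tolerance the first phase can end anywhere in a face.

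Section 2 describes the algorithm and states the two main theorems. Section 3 collects facts about a single step. The upper bound is proved in section 4 and the lower bound in section 5. Section 6 gives examples that rule out several further improvements, and section 7 lists what remains open.

## 2 Modified SMO and Its Convergence.

We study the problem
$$\min f(\alpha)=\tfrac12\alpha^TQ\alpha+p^T\alpha\quad\text{s.t. } a_i\le\alpha_i\le b_i\ \ \forall i;\quad A\alpha=c. \tag{QP}$$
Here $Q$ is symmetric and positive semidefinite, $-\infty\le a_i<b_i\le\infty$, and $A$ is an $m\times n$ matrix of rank $m$, with $1\le m<n$ and columns $A_i$. The feasible set $\mathcal F$ is assumed non-empty, and $f^\star=\inf_{\mathcal F}f$ is assumed finite. Arithmetic is exact. Write
$$G(\alpha)=Q\alpha+p,\qquad I_0(\alpha)=\{i:a_i<\alpha_i<b_i\},\qquad \|g\|=\sum_i|g_i|.$$

A *circuit* is a non-zero vector of $\ker A$ whose support is minimal under inclusion. The supports of circuits are the minimal working sets on which the equality constraints permit a move. A circuit $g$ is *τ-violating at* $\alpha\in\mathcal F$ if $\alpha+tg\in\mathcal F$ for small $t>0$ and
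$$-G(\alpha)^Tg>\tau\|g\|. \tag{1}$$
The point $\alpha$ is *τ-optimal* if some $\beta\in R^m$ satisfies, for all $i$,
$$G_i(\alpha)-A_i^T\beta\ge-\tau\ \text{ if }\alpha_i<b_i,\qquad G_i(\alpha)-A_i^T\beta\le\tau\ \text{ if }\alpha_i>a_i. \tag{2}$$
By Lemma 1 below, this holds iff no circuit is τ-violating. For a single constraint with coefficients $\pm1$, these are the definitions of Keerthi and Gilbert with tolerance $2\tau$.

A *step along* $g$ minimizes $f$ on $\mathcal F$ with the variables outside the support of $g$ held fixed.

**Algorithm MSMO.** *The input includes a tolerance $\tau>0$.*

0. Start from any $\alpha\in\mathcal F$.
1. (*Inner phase.*) While some τ-violating circuit has its support in $I_0(\alpha)$, take a step along any such circuit.
2. If $\alpha$ is τ-optimal, stop.
3. (*Sweep.*) For $i=1,\dots,n$: if some τ-violating circuit has $i$ in its support, take a step along any such circuit. Then return to 1.

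Let $\alpha(k)$ be the point reached after $k$ steps. Define
$$\Delta=f(\alpha(0))-f^\star,\qquad L=\max_{i,j}|Q_{ij}|,\qquad w=\min_i(b_i-a_i),$$
$$\kappa=\max\{\|g\|/|g_i| : g\text{ a circuit},\ g_i\ne0\},$$
and, with $1/\infty=0$,
$$K=1+\frac{2\Delta}{\tau w}+\frac{4\kappa L\Delta}{\tau^2}. \tag{3}$$
The number $\kappa$ is a variant of the circuit imbalance (Ekbatani et al., 2021). The usual SVM dual has $\kappa=2$ and $w=C$.

**Theorem 1.** Every run of MSMO stops after at most
$$4nK\,2^m\binom nm\ \le\ 4nK\left(\frac{2en}{m}\right)^m$$
steps. ■

**Theorem 2.** Let $\tau>0$, and let $m,n,T$ be integers with $2\le m\le n/32$ and $1\le T\le n/20$. There are an instance of QP with box $[0,1]^n$ and $Q=0$, and a starting point with $K\le12T$, for which some run of MSMO takes at least
$$\frac{nT}{4}\left(\frac{n}{16m}\right)^m$$
steps. ■

Thus, for fixed $m\ge2$ and $T\le n/20$, the worst case over all instances and runs with $K\le12T$ is $\Theta(n^{m+1}T)$.

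## 3 Violating Circuits and the Minimization Step.

We use the following theorem of Rockafellar (1969). Every non-zero $d\in\ker A$ is a sum of circuits $g^j$ such that $g^j_i\ne0$ implies $g^j_id_i>0$. In particular, $\|d\|=\sum_j\|g^j\|$. The next lemma is a standard consequence.

**Lemma 1.** Let $\alpha\in\mathcal F$ and let $I$ be a set of indices. Some $\beta$ satisfies (2) for all $i\in I$ iff no τ-violating circuit has its support in $I$. ■

**Proof.** If such a $\beta$ exists and $g$ is a feasible direction supported in $I$, then $G^Tg=(G-A^T\beta)^Tg\ge-\tau\|g\|$.

If none exists, Farkas' lemma gives $d^+,d^-\ge0$, supported in $\{i\in I:\alpha_i<b_i\}$ and $\{i\in I:\alpha_i>a_i\}$ respectively, such that $d=d^+-d^-\in\ker A$ and
$$-G^Td>\tau(\|d^+\|+\|d^-\|)\ge\tau\|d\|.$$
Decompose $d$ as above. Each $g^j$ is a feasible direction supported in $I$, and at least one satisfies (1). ■

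Call a step *clipped* if some variable that it changes ends at a bound. Part (a) below is the descent estimate of Keerthi and Gilbert.

**Lemma 2.** Let a step along a τ-violating circuit $g$ lead from $\alpha$ to $\alpha+s$. Then $s$ is a positive multiple of $g$, and: (a) $f(\alpha)-f(\alpha+s)\ge\tau\|s\|/2$; (b) if the step is not clipped, then $L\|s\|>\tau$. ■

**Proof.** By minimality, the vectors of $\ker A$ supported in the support of $g$ are multiples of $g$. So the step minimizes the convex quadratic $\phi(t)=f(\alpha+tg)$ over the feasible $t$. Since $\phi'(0)<-\tau\|g\|$ and $f$ is bounded below, the minimum is attained at some $t^\star>0$ with $\phi'(t^\star)\le0$. Part (a) follows from
$$\phi(0)-\phi(t^\star)=-\tfrac12t^\star\left(\phi'(0)+\phi'(t^\star)\right).$$
If the step is not clipped, then $\phi'(t^\star)=0$, and so $\tau\|g\|<\phi'(t^\star)-\phi'(0)=g^TQs\le L\|g\|\|s\|$. ■

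## 4 Proof of the Upper Bound.

Put
$$\delta=\frac{\tau}{2\kappa},\qquad \eta=\min\{w,\delta/L\},$$
where $\delta/0=\infty$. A *window* is a finite sequence of consecutive steps whose lengths $\|s\|$ add up to less than $\eta$. Our task is to bound the number of steps in a window.

Fix a window, and let $\bar G$ be the gradient at its first point. At every point of the window, each component of $G$ is within $\delta$ of the corresponding component of $\bar G$. Hence every step $s$ of the window satisfies
$$-\bar G^Ts>(\tau-\delta)\|s\|. \tag{4}$$
By Lemma 2(b), all these steps are clipped.

Call $\alpha(k)$ a *rest point* if an inner phase ends there. Call $\beta\in R^m$ a *label* if $|\bar G_i-A_i^T\beta|=\tau+\delta$ for $m$ indices whose columns are linearly independent. A label is determined by these indices and $m$ signs, so there are at most $M=2^m\binom nm$ labels.

**Lemma 3.** Each rest point $\alpha$ of the window can be assigned a label $\beta$ such that
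$$|\bar G_i-A_i^T\beta|\le\tau+\delta\quad\forall i\in I_0(\alpha). \tag{5}$$
■

**Proof.** Lemma 1 with $I=I_0(\alpha)$ shows that (5) has a solution. Add to $I_0(\alpha)$ a minimal set of indices that brings the rank of the columns up to $m$. The added columns are independent modulo the span of the original ones. Hence the system remains solvable when the same inequalities are imposed for the added indices. Its solution set is now a non-empty bounded polyhedron, and any vertex of it is a label. ■

The next lemma is the heart of the proof. A variable that leaves a bound and later returns to it adds to the length of the steps but not to the net displacement. Inequality (4) leaves no room for this waste.

**Lemma 4.** If two rest points $\alpha(k)$ and $\alpha(l)$ of the window, with $k<l$, are assigned the same label, then $l-k\le n$. ■

**Proof.** Let $\beta$ be the label, $r=\bar G-A^T\beta$ and $J=\{i:|r_i|\le\tau+\delta\}$. For every step $s$ we have $r^Ts=\bar G^Ts$. If $s_i\ne0$, then $|s_i|\ge\|s\|/\kappa$, and therefore
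$$(\tau+\delta)\left(\|s\|-|s_i|\right)\le(\tau+\delta-\tau/\kappa)\|s\|=(\tau-\delta)\|s\|. \tag{6}$$

By (5), a variable with index outside $J$ is at a bound at both rest points. Its two values differ by less than $w$, so they are equal. Let $S$ consist of those steps between the two rest points whose support is not contained in $J$, and let $d$ be their sum. Both $\alpha(l)-\alpha(k)$ and the steps not in $S$ vanish outside $J$. Hence so does $d$. If $S$ were non-empty, (4) and (6) would give
$$(\tau-\delta)\sum_{s\in S}\|s\|<-r^Td=-\sum_{s\in S}\sum_{i\in J}r_is_i\le(\tau-\delta)\sum_{s\in S}\|s\|.$$
So every step $s$ between the two rest points is supported in $J$.

Suppose that such a step has $s_i\ne0$ and $r_is_i\ge0$ for some $i$. Then $-r^Ts\le(\tau+\delta)(\|s\|-|s_i|)$, and (6) again contradicts (4). Thus, between the two rest points, $\alpha_i$ can move only in the direction of $-r_i$. Once a step takes it to a bound it cannot move again. Every step is clipped, so there are at most $n$ steps. ■

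**Proof of Theorem 1.** A clipped inner step removes an index from $I_0$ and adds none. So an inner phase has at most $n$ steps in the window. A sweep also has at most $n$ steps. Hence at most $2n$ steps of the window precede its first rest point, and a window without rest points has at most $2n$ steps.

Attach each remaining step to the latest rest point preceding it, and fix a label. At most $2n$ steps are attached to the last rest point of the window with this label. The steps attached to the other rest points with this label lie between its first and last occurrences, so by Lemma 4 there are at most $n$ of them. The window therefore has at most $3nM+2n$ steps.

Now take any finite initial part of the run. By Lemma 2(a), its total length is at most $2\Delta/\tau$. Divide it into blocks, closing a block as soon as its length reaches $\eta$. There are at most $1+2\Delta/(\tau\eta)\le K$ blocks. A block without its last step is a window. Since $M\ge4$, each block has at most $3nM+2n+1\le4nM$ steps. Hence the run has at most $4nMK$ steps. By Lemma 1 every sweep contains a step, so the algorithm stops. ■

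## 5 Proof of the Lower Bound.

We make the algorithm run an $m$-digit counter down $T$ times. Slow paths of this general kind go back to Klee and Minty (1972). The difficulty is that a sweep may not pass over an index that belongs to a violating circuit, and a full move on a leading digit would skip most of the count. We therefore add expensive *fuel* variables. Each decrement of the lowest digit produces a tiny amount of fuel. The fuel lets the sweep take a tiny step at every other index, and then pays for undoing these steps in the inner phase.

**The instance.** Let
$$q=\lfloor n/(8m)\rfloor\ge4,\qquad P=q^m,\qquad N=m(2q-1)+4(T-1),$$
$$\Lambda=4mNP,\qquad h=-3N(1,2,\dots,m)^T.$$
Let $e_j$ be the unit vectors of $R^m$, let $\mathbf 1$ be their sum, and set $c=T\mathbf 1$. The number $\epsilon>0$ is chosen sufficiently small in terms of $m,q,T$. Constants in $O(\epsilon)$ depend only on these three numbers. The *cost* of a variable is its entry in $p$.

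| Kind | Variables | Column | Cost |
|---|---|---|---|
| digit | $u_{j,d}$, $1\le j\le m$, $0\le d<q$ | $e_j$ | $dq^{j-1}$ |
| carry | $v_{1,d}$, $1\le d<q$ | $e_1-\epsilon(2h+e_1)$ | $d-\frac12$ |
| carry | $v_{l,d}$, $2\le l\le m$, $1\le d<q$ | $e_1+\dots+e_l$ | $dq^{l-1}-\frac12$ |
| helper | $4(T-1)$ variables | $e_1-e_2$ | $4P$ |
| supply | $T-1$ variables | $\mathbf 1$ | $2P$ |
| drain | $T-1$ variables | $\mathbf 1$ | $-P$ |
| fuel | $x$ | $2h+e_1$ | $(2N+4)\Lambda$ |
| fuel | $y$ | $h+e_1$ | $(N+2)\Lambda$ |
| fuel | $z_i$, $1\le i\le N+1$ | $h-\sum_{j<i}A(\xi_j)$ | $(N+2-i)\Lambda$ |

Here $\xi_1,\dots,\xi_N$ is a list of the digit, carry and helper variables, which we call *ordinary*, and $A(\xi)$ is the column of $\xi$. Supplies and drains are called *tanks* and are grouped into $T-1$ supply–drain pairs. Tanks lie in $[0,1]$. For now, all other variables lie in $[0,\infty)$.

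Call a move *admissible* if it follows a circuit as far as the bounds allow, strictly decreases $f$, and decreases it by at least $P$ times the total movement of the tanks. A rescaling at the end will make our admissible moves τ-violating.

At $\epsilon=0$, ordinary columns have entries in $\{0,\pm1\}$, and entry $j$ of $A(z_i)$ is within $N$ of $-3Nj$. The first two entries of $A(z_i)$ thus have different non-zero absolute values. Hence, for small $\epsilon$, $A(z_i)$ is linearly independent of each ordinary column.

Let $V=\sum_jd_jq^{j-1}$ with $0\le d_j<q$. A *state* $V$ is a point at which $u_{j,d_j}=1$ for all $j$, each supply–drain pair equals $(1,0)$ (*unused*) or $(0,1)$ (*used*), and all other variables vanish. A state is feasible. Its non-bound variables have independent columns, so an inner phase that reaches it ends there.

Fix a state $V$ with $d=d_1\ge1$. The *base* consists of $u_{1,d-1},u_{2,d_2},\dots,u_{m,d_m}$. Its columns form the identity matrix, so any change of the other variables is uniquely compensated by the base. Let $\pi\ge0$ be the vector of base costs; its entries add up to $V-1<P$. Raising a non-base variable $\xi$, with compensation, changes $f$ at the rate $\bar p(\xi)=p(\xi)-\pi^TA(\xi)$. From the table,
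$$\bar p(v_{1,d})=\tfrac12+O(\epsilon),\qquad \bar p(z_{N+1})\ge\Lambda,\qquad \bar p(\xi_i)>-P, \tag{7}$$
$$\bar p(\text{helper})>3P,\qquad |\bar p(\text{tank})|\le2P. \tag{8}$$

We use three kinds of direction:

- a dependence among three columns, two of which are independent;
- a compensated change of one non-base variable;
- a compensated change of two non-base variables, both with non-zero entries in row $j$, in the ratio that leaves the $j$-th base variable fixed.

In each case the vectors of $\ker A$ supported on the variables involved form a line, so the direction is a circuit.

**Lemma 5.** Order the variables as $x,z_1,\dots,z_{N+1},y,\xi_1,\dots,\xi_N$, followed by the tanks. From a state $V$ with $d\ge1$ there is a sequence of admissible moves, one for each variable in this order, each of which changes its variable. After these moves:

(a) $z_{N+1}=2\epsilon$, and the other fuel variables vanish;

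(b) $v_{1,d}=1+2\epsilon$, the first base variable is positive and $O(\epsilon)$, and the other base variables are $1+O(\epsilon)$;

(c) every tank is at distance $2\epsilon$ from its former bound, and half of the helpers vanish;

(d) every other ordinary variable equals $2\epsilon$. ■

**Proof.** An arrow denotes the direction that lowers the variables on its left and raises those on its right, at the indicated rates. Make the following moves, with $i$ running from $1$ to $N$ in the third and fifth rows.

| Turn of | Direction |
|---|---|
| $x$ | $u_{1,d}\to v_{1,d}+\epsilon x$ |
| $z_1$ | $x\to y+z_1$ |
| $z_{i+1}$ | $z_i\to z_{i+1}+\xi_i$ |
| $y$ | $y\to z_1+u_{1,d-1}$ |
| $\xi_i$ | $z_i\to z_{i+1}+\xi_i$ |

Each is a circuit of the first kind. The first changes $f$ at the rate $-\frac12+\epsilon(2N+4)\Lambda<0$. The others change it at a rate of at most $4P-\Lambda<0$. Each move ends when the variable on the left vanishes. That variable starts at $1$ in the first move and at $\epsilon$ in all the others. The two passages through $z_1,\dots,z_{N+1}$ add $2\epsilon$ to every ordinary variable.

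At the turn of a tank, lower a positive helper at unit rate and move the tank away from its bound at unit rate, with compensation. If the tank rises, the first base variable stays fixed. If it falls, the second stays fixed and the first rises. So this is a circuit of the third kind. The move ends when the helper vanishes, after a distance $2\epsilon$, and it is admissible by (8). Statements (a)–(d) follow. ■

**Lemma 6.** From the point reached in Lemma 5, admissible moves that each change only non-bound variables lead:

(i) to state $V-1$, if $d\ge2$;

(ii) to state $V-2$, if $d=1$ and $V>1$;

(iii) to state $P-1$, if $V=1$ and some pair is unused.

In cases (i) and (ii) the same pairs are used as before. In case (iii) one more pair is used. ■

**Proof.** We reserve a set $R$ of non-base variables. In case (i) it is empty. In case (ii), let $l\ge2$ be the least index with $d_l>0$, and put
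$$R=\{v_{l,d_l},\ u_{1,q-1},\dots,u_{l-1,q-1},\ u_{l,d_l-1}\}.$$
In case (iii), $R$ consists of one unused pair and $u_{1,q-1},\dots,u_{m,q-1}$. The following moves are all compensated by the base.

First lower $v_{1,d}$ to zero. This is admissible by (7). All base variables are now $1+O(\epsilon)$. They remain so during the next three stages, whose moves have size $O(\epsilon)$.

Second, return each tank outside $R$ to its former bound while lowering a positive helper at the same rate. Enough helpers remain, and the tank and the helper reach their bounds together. As in Lemma 5, the move is admissible.

Third, take in turn each positive ordinary variable $\xi$ outside the base and outside $R$. Choose a row $j$ in which its column has the entry $1+O(\epsilon)$. Lower $\xi$ at unit rate and $z_{N+1}$ at the rate
$$\rho=A(\xi)_j/|A(z_{N+1})_j|.$$
This leaves the $j$-th base variable fixed. At $\epsilon=0$ the denominator lies in $[2N,(3m+1)N]$, so $1/(4mN)\le\rho\le1/N$ for small $\epsilon$. By (7), $f$ changes at a rate less than $P-\rho\Lambda\le0$. There are fewer than $N$ such moves, and each uses at most $2\epsilon/N$ of $z_{N+1}$. Hence $z_{N+1}$ stays positive, and each move ends with $\xi=0$.

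Fourth, lower $z_{N+1}$ to zero, which is admissible by (7). In case (i) we have reached state $V-1$.

In case (ii) every variable of $R$ still equals $2\epsilon$. By the equality constraints, each of the first $l$ base variables equals $1-4\epsilon$. Make the moves
$$u_{1,0}+\dots+u_{l-1,0}+u_{l,d_l}\to v_{l,d_l},\qquad v_{l,d_l}\to u_{1,q-1}+\dots+u_{l-1,q-1}+u_{l,d_l-1}.$$
Each involves $l$ unit vectors and their sum, so it is a circuit, and each lowers $f$ at the rate $\frac12$. The first empties its $l$ base variables simultaneously. The second then leads to state $V-2$.

In case (iii) the reserved supply and all base variables equal $1-2\epsilon$, and the reserved drain equals $2\epsilon$. Make the moves
$$u_{1,0}+\dots+u_{m,0}\to\text{drain},\qquad \text{supply}\to u_{1,q-1}+\dots+u_{m,q-1}.$$
They are circuits for the same reason, and they lower $f$ at the rates $P$ and $P+1$. The first empties the base and fills the drain. The second leads to state $P-1$.

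Every variable changed by one of these moves is strictly between its bounds when that move begins. ■

**Proof of Theorem 2.** Start in state $P-1$ with all pairs unused, and apply Lemmas 5 and 6 alternately. Each of the $(q-1)q^{m-1}$ values of $V$ with $d_1\ge1$ is the starting state of Lemma 5 exactly $T$ times. All variables stay below 2.

Now replace every variable other than the tanks by $\lambda$ times itself, dividing its column and cost by $\lambda$, where $0<\lambda<\frac12$. Give these variables the upper bound 1, which they never reach. The supports of circuits and the values of $f$ are unchanged. As $\lambda\to0$, the length of each move tends to the movement of the tanks in it. There are finitely many moves and all are admissible. So for small $\lambda$ they are all steps along τ-violating circuits, with $\tau=P/2$. Lemma 5 then describes a sweep of MSMO, and Lemma 6 a complete inner phase. Any other value of $\tau$ is obtained by scaling $p$, which leaves $K$ unchanged.

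The number of variables is
$$n_0=2N+3+2(T-1)=4mq-2m+3+10(T-1)\le n.$$
Add $n-n_0$ variables with zero column, zero cost and value zero. They belong to no violating circuit. Since $q-1\ge n/(16m)$ and $n_0\ge4m(q-1)\ge n/4$, the sweeps alone contain at least
$$n_0T(q-1)^m\ge\frac{nT}{4}\left(\frac n{16m}\right)^m$$
steps.

Finally, $f(\alpha(0))=P-1+2P(T-1)$. Only the drains have negative cost, so $f^\star\ge-P(T-1)$. With $w=1$ and $L=0$ this gives $K=1+4\Delta/P<12T$. ■

The inequalities on directional derivatives and on $K$ used here are strict. The same steps and the same bound therefore result if $Q$ is a sufficiently small positive multiple of the identity.

## 6 Extensions and Their Limits.

The proof of Theorem 1 uses only that a sweep consists of between $1$ and $n$ steps along τ-violating circuits. So it also covers implementations that select partners greedily, skip indices, or return to the inner phase early. As an application, consider the SVM+ dual (Vapnik and Vashist, 2009). Its variables are non-negative and its columns are $(1,1)^T$, $(-1,1)^T$ and $(0,1)^T$. Thus $m=2$, $\kappa=4$ and $w=\infty$, and every such implementation stops within $8n^3(1+16L\Delta/\tau^2)$ steps.

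Theorem 2 involves only the first two terms of (3). The third term is also needed.

**Theorem 3.** Let $\tau,L>0$ and $\kappa\ge5$, and let $T\ge1$ be an integer. There is an instance with $n=4$, $m=2$, $w=\infty$ and these values of $L$ and $\kappa$, on which some run of MSMO has $\Delta\le25T\tau^2/((\kappa-2)L)$ and takes at least $4T\ge K/50$ steps. ■

**Proof.** Put $\epsilon=1/(\kappa-2)\le1/3$ and $\theta=5\epsilon\tau/L$. Up to an additive constant, let
$$f=-\tau(\alpha_1+\alpha_2)+\tfrac L2\left(\alpha_1-\alpha_2-\tfrac\theta2\right)^2.$$
The constraints are
$$\alpha_3=\epsilon(\alpha_1-\alpha_2),\qquad\alpha_3+\alpha_4=\epsilon\theta,\qquad\alpha_1,\alpha_2\le2T\theta,\qquad\alpha_3,\alpha_4\ge0.$$
The circuits are the non-zero multiples of $g=(1,0,\epsilon,-\epsilon)$, $g'=(0,1,-\epsilon,\epsilon)$ and $g+g'$. So $\kappa=2+1/\epsilon$, as required.

Start at $(0,0,0,\epsilon\theta)$. There $-G^Tg=\tau(1+5\epsilon/2)>\tau\|g\|$. Since $L\theta/2<\tau$, the step along $g$ is clipped, at $(\theta,0,\epsilon\theta,0)$. In the same way $g'$ is now violating and leads to $(\theta,\theta,0,\epsilon\theta)$. Hence $g,g',g,g'$ is a sweep.

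Between sweeps $\alpha_3=0$, so only multiples of $g+g'$ can be supported in $I_0$. They are not violating, because $|G^T(g+g')|=\tau\|g+g'\|$. The sweep is therefore made $T$ times.

Also $\Delta\le4T\tau\theta+L\theta^2/8\le5T\tau\theta$, which is the stated bound. It gives $K\le1+100T\kappa/(\kappa-2)\le200T$. ■

Taking $T$ proportional to $\kappa$ shows that no bound in terms of $n,m,\tau,L,w$ and $\Delta$ alone is possible.

Lemma 4 depends on two features of the algorithm: both phases use the same tolerance, and violation is measured in the norm that corresponds to the test (2). The next theorem shows that both matter even for termination. The zigzag in its proof is of the kind described by Hemmecke (2003). What has to be arranged is that the inner phase never interrupts it.

**Theorem 4.** Let $\tau>0$. Each of the following variants of MSMO has an infinite run on some instance with $Q=0$.

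(a) The inner phase uses any given tolerance $\sigma>\tau$, or is omitted.

(b) The norm in (1) is replaced by any given $\ell_\gamma$ norm with $1<\gamma\le\infty$, and the algorithm stops when no circuit is violating. ■

**Proof.** (a) Take variables $(x,z,u,v)$, with $x,z$ unbounded and $u,v\ge0$, and let
$$u=\epsilon(z-2x),\qquad v=\epsilon(x-2z),\qquad f=-\sigma(x+z).$$
On $\mathcal F$ we have $f=\sigma(u+v)/\epsilon\ge0$. Choose $\epsilon>0$ with $\sigma>\tau(1+3\epsilon)$. Then the circuits $g=(1,0,-2\epsilon,\epsilon)$ and $g'=(0,1,\epsilon,-2\epsilon)$ satisfy (1).

From $(u,v)=(t,0)$ with $t>0$, the step along $g$ leads to $(0,t/2)$. The step along $g'$ then leads to $(t/4,0)$. So $g,g',g,g'$ is a sweep. Between sweeps $v=0$, and the circuits supported in $I_0$ are the multiples of $(2,1,-3\epsilon,0)$. Along them $f$ changes at the rate $\sigma/(1+\epsilon)<\sigma$ per unit length. Hence every inner phase is empty, and the sweeps continue forever.

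(b) Take two copies of this problem, with subscripts 1 and 2, and add their objectives. The value of $\sigma>0$ is chosen below. Introduce two unbounded variables of zero cost by the constraints
$$y=\epsilon(2z_1-2z_2+x_2),\qquad y'=\epsilon(x_1-x_2+2z_2).$$
The direction that follows $g$ in both copies spans the vectors of $\ker A$ with $z_1=z_2=y'=0$. The direction that follows $g'$ in both copies spans those with $x_1=x_2=y=0$. So both are circuits. Start with $u_1=u_2>0$ and $v_1=v_2=0$. Alternating the two circuits reproduces the zigzag of part (a) in both copies, and it fits the sweep order
$$x_1,z_1,x_2,z_2,y,y',u_1,v_1,u_2,v_2.$$

Between sweeps, a vector of $\ker A$ supported in $I_0$ has $(x_i,z_i,u_i)=t_i(2,1,-3\epsilon)$ and $y=y'=2\epsilon t_1$. It is a circuit only if $t_1t_2=0$. As $\epsilon\to0$, the rate of descent per unit $\ell_\gamma$ length tends to $3\sigma/\|(2,1)\|_\gamma$ for these circuits. For the two circuits of the sweep it tends to $2\sigma/\|(1,1)\|_\gamma$, which is strictly larger because $\gamma>1$. Choose $\sigma$ so that $\tau$ lies strictly between the two limits, and then take $\epsilon$ small. All steps of the sweep are violating, and every inner phase is empty. ■

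## 7 Conclusion.

Platt's heuristic is enough to extend finite termination of the modified SMO algorithms to arbitrary linear equality constraints. For fixed $m\ge2$ and $K$ at most of order $n$, the worst-case number of steps is $\Theta(n^{m+1}K)$.

The lower bounds use specially constructed matrices and unfavourable choices of circuits, so greedy choices or particular SVM formulations may admit smaller bounds. We have not determined the exact order for $m=1$, nor the joint dependence on $n$ and $K$ when $K$ is much larger than $n$.
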